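# When Graph Convolutional Attention Is Optimal: A Spectral Criterion for Graph Denoising and Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph convolutional attention (GCA) denoises a graph by applying one scalar filter to each noisy eigenvalue, whereas spectral attention may use the whole spectrum. Khalafi et al. (2026) showed that the optimal spectral scores become a scalar filter for a large stochastic block model that is replaced by its fixed-rank mean. They left other graph families open. We give a necessary and sufficient condition for GCA to match spectral attention, valid for every graph distribution with a limiting, possibly random, eigenvalue law. Under Wigner noise or edge flips, at any diverging degree, we compute the leading-order gap between the two losses. Outside a countable set of noise levels, the gap vanishes exactly when two independent graphs almost surely have the same limiting law or non-overlapping noisy spectral densities. It vanishes at almost every noise level exactly when the limiting law is deterministic. The lower bound holds against all measurable filters under GOE noise, and against equicontinuous filters otherwise. We also prove that GCA matches spectral attention for latent-position graphs under the graph-dependent noise of DiGress, and we extend outlier shrinkage to the full range of ranks $o(n)$.

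## 1 Introduction

A graph diffusion model is trained to predict a clean adjacency matrix from a corrupted one. Khalafi et al. (2026) studied three classes of attention scores for this task. Standard attention uses a fixed matrix in the noisy eigenbasis. Spectral attention lets that matrix depend on all the noisy eigenvalues. GCA applies a single function to each eigenvalue and can be implemented with graph filters.

Spectral attention improves on standard attention by the *spectral diversity* of the distribution (their Theorem 1). Their outlier shrinkage theorem (their Theorem 2) transfers this improvement to GCA. It assumes a stochastic block model (SBM) whose random part has been discarded, so that the clean matrix has fixed rank. An actual random graph has a full bulk of nonzero eigenvalues, and this bulk can change from one graph to the next.

Our analysis has four parts. We (i) show that the weight of the clean graph on a noisy eigenvector is asymptotically determined by the eigenvalue and by the bulk spectrum of that graph. We then (ii) compute the cost of making all graphs share one filter. Next we (iii) prove that two different overlapping bulks can share an optimal filter at only countably many noise levels. Last, we (iv) treat graph-dependent noise and signals of growing rank.

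The contributions are the following.

- **C1. The exact gap.** We compute, to leading order, the optimal spectral-attention loss, the spectral diversity and the excess loss of GCA (Theorem 1).
- **C2. A necessary and sufficient condition.** We determine when the excess loss vanishes (Theorem 2). Together with C1, this is the main result.
- **C3. Latent-position graphs and DiGress noise.** GCA matches spectral attention for SBMs with their random part retained, for bounded graphons and for geometric graphs. The degree may diverge arbitrarily slowly (Theorem 3).
- **C4. Outlier shrinkage at sublinear rank.** The original theorem holds uniformly over all entries, and at the level of losses, for rank $o(n)$ (Theorem 4). This range cannot be enlarged.

### 1.1 Literature review

**Eigenvalue shrinkage.** Optimal shrinkage at fixed rank is well understood (Nadakuditi, 2014; Gavish and Donoho, 2017; Donoho and Feldman, 2022). Growing rank is studied by Huang (2018) and Pourkamali et al. (2024).

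For a *deterministic* limiting spectrum, the filter (3) below is due to Bun et al. (2016). Lolas and Ying (2021) proved it optimal among continuous filters, for signals of bounded norm and i.i.d. noise. Février et al. (2025) derive it as a free Tweedie formula. Its loss appears in Maillard et al. (2022), and kernel estimates of such filters appear in Ledoit and Wolf (2020). We claim none of these as new.

The closest comparison of filter classes is by Semerjian (2024). For orthogonally invariant ensembles with concentrated traces, he shows that a polynomial filter gains nothing when its coefficients depend on those traces. We determine what happens without concentration and prove a converse.

**Eigenvector overlaps.** Two-resolvent estimates give concentration of individual bulk overlaps for deformed Wigner matrices (Cipolloni et al., 2023) and Wigner-type matrices (Erdős and Riabov, 2024). We borrow this strategy. We need only an average over eigenvectors, as in quantum ergodicity (Anantharaman and Le Masson, 2015). This lets us avoid local laws and allow unbounded signals and sparse noise.

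## 2 Denoising General Graph Distributions with a Linear Model

**Problem Setup.** Let $A$ be a random real symmetric $n\times n$ matrix with $\mathbb E\|A\|_F^2<\infty$. For graphs, $A=A^0/\sqrt d$, where $A^0$ is the adjacency matrix and $d=d_n\le n$ is a degree scale. We observe
$$\tilde A=A+\mathcal E=\tilde U\tilde\Lambda\tilde U^\top ,$$
with eigenvalues $\tilde\lambda_1\le\dots\le\tilde\lambda_n$ and eigenvectors $\tilde u_i$. A score function $h$ has loss
$$\ell(h)=\mathbb E\|\tilde U h(\tilde\Lambda)\tilde U^\top-A\|_F^2 .$$
We write $\ell^\star_{\rm A}$ for the infimum over constant $h$, and $\ell^\star_{\rm SA}$ for the infimum over all measurable $h$. We write $\ell^\star_{\rm GCA}$ for the infimum over filters $\eta(\tilde\Lambda)=\operatorname{diag}(\eta(\tilde\lambda_i))$ with $\eta$ measurable.

Put $B=\tilde U^\top A\tilde U$. Khalafi et al. (2026) show that the optimal spectral score is $h^\star=\mathbb E[B\mid\tilde\Lambda]$ and that
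$$\ell^\star_{\rm A}-\ell^\star_{\rm SA}=\mathrm{SD}:=\mathbb E\|h^\star-\mathbb Eh^\star\|_F^2 .$$
We give the eigenvectors independent uniform signs, so that the choice of signs carries no information. Appendix A shows that some such convention is necessary.

**Assumption 1 (Noise).** We have $\mathcal E=X+R$ with $\mathbb E\|R\|_F^2=o(n)$. Given $A$, the symmetric matrix $X$ has zero diagonal and independent centered entries above it, with $|X_{ab}|\le\delta_n$ for a deterministic $\delta_n\to0$. The variances $s_{ab}$ may depend on $A$. They satisfy $s_{ab}\ge c/n$ for $a\ne b$ and $\sum_b s_{ab}\le C$, with constants $c,C>0$. The noise is *homogeneous of level $t$* if $s_{ab}=t/n$ for all $a\ne b$.

By truncation, an i.i.d. Wigner matrix with variance $t/n$ is homogeneous. One example is GOE noise, whose entries are Gaussian with variance $t/n$ off the diagonal and $2t/n$ on it. Wigner noise is always taken independent of $A$.

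In *edge noise*, each edge is reported as present with probability $q_1$ and each non-edge with probability $q_0<q_1$, independently. If $\tilde A^0$ is the reported graph and $J$ the all-ones matrix, we use the unbiased input
$$\tilde A=\frac{\tilde A^0-q_0(J-I)}{(q_1-q_0)\sqrt d}.\tag{1}$$
Edge flips have $q_0=1-q_1=p$. For any $d\to\infty$ they are homogeneous of level $t$ when $np(1-p)=t(1-2p)^2d$. If $d=o(n)$, the subtraction in (1) can be omitted, because that term is absorbed by $R$.

**Assumption 2 (Graphs).** We have $\mathbb E\|A\|_F^2=O(n)$, and the empirical eigenvalue law $\mu_n$ of $A$ converges in distribution to a random probability measure $\mu$. We call $\mu$ the *bulk law*.

For graphs, the first condition says that the expected average degree is $O(d)$. By tightness, it implies the second along subsequences.

### 2.1 The Cost of Sharing One Filter

For $z$ in the upper half-plane $\mathbb C^+$, let $m_\mu(z)=m_{\mu,t}(z)$ be the unique solution in $\mathbb C^+$ of
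$$m=\int\frac{d\mu(a)}{a-z-tm}.\tag{2}$$
It is the Stieltjes transform of the free convolution of $\mu$ with the semicircle law of variance $t$. This probability measure has second moment $t+\int a^2d\mu$. Biane (1997) proved that $m_\mu$ extends continuously to $\mathbb R$ and that $|m_\mu|\le t^{-1/2}$. For real $x$, write
$$m_\mu(x)=-u_\mu(x)+i\pi\rho_\mu(x),\qquad \eta_\mu(x)=x-2t\,u_\mu(x).\tag{3}$$
Here $\rho_\mu$ is the noisy spectral density, and $\eta_\mu$ is the filter suited to $\mu$. With $\mu'$ an independent copy of $\mu$ and $0/0=0$, define
$$\Gamma(t)=\frac12\int_{\mathbb R}\frac{\mathbb E\big[\rho_\mu(x)\rho_{\mu'}(x)\,(\eta_\mu(x)-\eta_{\mu'}(x))^2\big]}{\mathbb E\rho_\mu(x)}\,dx .\tag{4}$$

**Theorem 1 (Exact Gap).** *Let Assumptions 1 and 2 hold, with homogeneous noise of level $t$.*

*(a) We have $\ell^\star_{\rm SA}/n\to t-\frac{4\pi^2t^2}{3}\,\mathbb E\int\rho_\mu^3$. This value is attained, as $n\to\infty$ and then $y\downarrow0$, by the diagonal scores*
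$$h^y_i=\tilde\lambda_i-\frac{2t}{n}\sum_j\frac{\tilde\lambda_i-\tilde\lambda_j}{(\tilde\lambda_i-\tilde\lambda_j)^2+y^2}.\tag{5}$$

*(b) The excess loss of GCA is $\Gamma(t)$:*
$$\inf_{\eta\ \mathrm{Lipschitz}}\ \limsup_{n\to\infty}\frac{\ell(\eta)-\ell^\star_{\rm SA}}{n}=\Gamma(t).$$
*Every sequence $\eta_n$ that is equicontinuous on compact sets satisfies $\liminf_n(\ell(\eta_n)-\ell^\star_{\rm SA})/n\ge\Gamma(t)$.*

*(c) Under GOE noise no regularity is needed: $(\ell^\star_{\rm GCA}-\ell^\star_{\rm SA})/n\to\Gamma(t)$.*

*(d) If $\mathbb E\|A\|_F^2/n\to\mathbb E\int a^2d\mu$, then $\mathrm{SD}/n\to\int_0^1\operatorname{Var}\big(\eta_\mu(Q_\mu(s))\big)\,ds$, where $Q_\mu$ is the quantile function of $\rho_\mu$.*

The proof is in Appendix B.2. The unprocessed input has loss $(t+o(1))n$, so $n$ is the natural scale.

### 2.2 From the Gap to a Criterion

The gap clearly vanishes when $\mu$ is deterministic. It also vanishes when different bulks occupy different parts of the real line, since one filter can then serve each separately. The next theorem, proved in Appendix B.3, shows that these are essentially the only mechanisms.

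**Theorem 2 (Optimality Criterion).** *Under Assumption 2 there is a countable set $\mathcal N\subset(0,\infty)$ with the following properties.*

*(a) For $t\notin\mathcal N$,*
$$\Gamma(t)=0\iff\text{almost surely, }\ \mu=\mu'\ \text{ or }\ \rho_\mu\rho_{\mu'}\equiv0 .$$
*The implication from right to left holds for every $t$.*

*(b) If $t\notin\mathcal N$ and $\int a^2d\mu\le2t$ almost surely, then $\Gamma(t)=0$ if and only if $\mu$ is deterministic.*

*(c) We have $\Gamma(t)=0$ for almost every $t>0$ if and only if $\mu$ is deterministic.*

**Remark 1.** Under GOE noise, Theorems 1 and 2 give
$$\ell^\star_{\rm A}-\ell^\star_{\rm GCA}=\mathrm{SD}-o(n)\ \text{ at almost every noise level}\iff\text{the bulk law is deterministic}.$$
The filter may be chosen separately for each level. Fixed rank is the special case $\mu=\delta_0$. The criterion is unaffected by any $o(n)$ outlying eigenvalues, however much they vary.

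**Remark 2.** The condition in (b) is mild. For an arbitrary graph distribution take $d=n$. The matrix $A-J/(2\sqrt n)$ has the same bulk law as $A$, and its entries are $\pm1/(2\sqrt n)$. Hence $\int a^2d\mu\le1/4$. The condition therefore holds for all $t\ge1/8$, which includes every flip probability in $[0.1,0.5)$.

## 3 How Graph Convolutional Attention Handles Graph-Dependent Noise and Growing Rank

**Latent-Position Graphs.** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. in an arbitrary space. Given them, join each pair $a,b$ independently with probability $P_n(\zeta_a,\zeta_b)$, where $P_n$ is a deterministic symmetric kernel. Assume that $n\,\mathbb EP_n(\zeta,\zeta_1)\le Kd$ for every $\zeta$, with $K$ constant. This covers SBMs with any number of blocks, bounded graphons and random geometric graphs, whenever their expected degrees are $O(d)$.

DiGress (Vignac et al., 2023) keeps the state of a pair with probability $\alpha$ and otherwise redraws it with the edge density of the data. The variances are then far from homogeneous: for $d=o(n)$, they are larger on edges than on non-edges by a factor of order $n/d$. For fixed $\alpha\in(0,1)$ and a density of order $d/n$ bounded away from $1$, there is $c_0>0$ such that
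$$q_1-q_0\ge c_0,\qquad c_0\frac dn\le q_0\le\frac{d}{c_0n},\qquad 1-q_1\ge c_0\frac dn .\tag{6}$$

**Theorem 3 (Latent-Position Graphs).** *Let $d\to\infty$, and corrupt a latent-position graph by i.i.d. Wigner noise or by edge noise satisfying (6). For every $\epsilon>0$ there is $L$ such that, for all large $n$, some $L$-Lipschitz filter satisfies $\ell(\eta)\le\ell^\star_{\rm SA}+\epsilon n$. In particular, $\ell^\star_{\rm GCA}-\ell^\star_{\rm SA}=o(n)$.*

The proof is in Appendix B.4.

**Signals of Sublinear Rank.** When $A$ has rank $k=o(n)$, the relevant scale of the loss is $k$, so a finer statement is needed. For $\mu=\delta_0$, the filter (3) is
$$\eta_{\rm out}(x)=\operatorname{sgn}(x)\sqrt{(x^2-4t)_+}.$$
This is the filter of Khalafi et al. (2026) with $t=v^2$, with the sign needed for negative outliers.

**Theorem 4 (Uniform Outlier Shrinkage).** *Let $A$ have rank at most $k=k_n\ge1$ and otherwise arbitrary law. Assume one of the following.*

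*(i) $k=o(n)$, and either $\mathcal E$ is GOE of level $t$ or, given $A$, it has independent centered entries bounded by $K/\sqrt n$ with off-diagonal variance $t/n$.*

*(ii) $k$ is fixed, and $\mathcal E$ is i.i.d. Wigner of level $t$ with finite fourth moments.*

*Then*
$$\max_{i,j}\big|B_{ij}-\eta_{\rm out}(\tilde\Lambda)_{ij}\big|\to0\ \text{ in probability},\qquad \ell^\star_{\rm GCA}-\ell^\star_{\rm SA}=o(k).$$

The proof is in Appendix B.5. The eigenvalues of $A$ may be repeated, critical or divergent, and the first limit holds for any choice of eigenvectors.

**Remark 3.** The range $k=o(n)$ is sharp. Fix $\beta\in(0,1)$, and let $A$ be either $0$ or a projection of rank $\lfloor\beta n\rfloor$, with equal probability. Under GOE noise, Theorems 1 and 2 give a gap of order $n$ for all but countably many $t\ge1/2$.

## 4 Examples

**Block models.** Take two equal communities with edge probabilities $(S\pm b)d/n$, where $0\le b\le S$ and $1\ll d\ll n$. The variance profile has asymptotically constant row sums, so the bulk law is the semicircle of variance $S$. On the noisy bulk, $\eta_\mu(x)=Sx/(S+t)$.

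For fixed $S>0$, both GCA and spectral attention have loss $\big(St/(S+t)+o(1)\big)n$. The filter $\eta_{\rm out}$ is worse by $n\int(\eta_{\rm out}-\eta_\mu)^2\rho_\mu+o(n)$, and this integral is positive. Thus GCA remains optimal when the random part of the SBM is retained, but the optimal filter changes.

**Block models of varying density.** Now let $S$ be random, nonconstant and confined to a compact subset of $(0,\infty)$. All the noisy densities overlap and the slopes differ, so $\Gamma(t)>0$ for every $t$. Theorem 1(d) gives
$$\mathrm{SD}/n\to\operatorname{Var}\big(S/\sqrt{S+t}\big).$$
Substitute $x=\sqrt t\,x'$ in (4). As $t\to\infty$, the rescaled densities converge uniformly to the standard semicircle, and dominated convergence gives $t\,\Gamma(t)\to\operatorname{Var}S$. Also $t\operatorname{Var}(S/\sqrt{S+t})\to\operatorname{Var}S$. Hence the fraction of the spectral diversity recovered by equicontinuous filters tends to zero at high noise. Under GOE noise this holds for all filters.

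**Separated spectra.** Mix a Paley graph and a complete bipartite graph, with $d=n$. The bulk laws are $\frac12(\delta_{-1/2}+\delta_{1/2})$ and $\delta_0$. Noise moves the support by at most $2\sqrt t$, so $\Gamma(t)=0$ for $t<1/64$. The second alternative in Theorem 2(a) therefore occurs.

## 5 Conclusions

A single filter matches spectral attention across noise levels exactly when the graphs share one bulk law. Neither low rank nor block structure is required. When the bulk varies, GCA pays the explicit cost (4). Under homogeneous noise, the average over eigenvalues in (5) removes that cost for every distribution.

## A Limitations and Future Directions

The results are asymptotic and give no rates. They concern attention scores and do not address the softmax. For edge noise they require diverging degree, and for inhomogeneous noise we prove only sufficiency. We do not determine whether the set $\mathcal N$ can always be taken empty.

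Two restrictions cannot simply be dropped. In both examples below, $\mathcal E$ has independent entries $\pm1/\sqrt n$ and $\theta\in(0,1)$ is transcendental.

*Regularity of filters.* Let $A$ be $0$ or $\theta I$ with equal probability. A noisy eigenvalue is algebraic exactly when $A=0$. Some measurable filter therefore has zero loss, although $\Gamma(1)>0$.

*Choice of eigenvectors.* Let $A=\theta J/n$. Then $\det(z-\tilde A)=\phi(z)-\theta\psi(z)$, where $\phi$ and $\psi$ have algebraic coefficients. So $\tilde\Lambda$ determines both polynomials, and hence $\mathbf 1^\top(z-\tilde A)^{-1}\mathbf 1/n=\psi/(\phi-\theta\psi)$. Start the basis of each eigenspace with the normalized projection of $\mathbf 1$, when that is nonzero. Then $B$ is a function of $\tilde\Lambda$, and $\ell^\star_{\rm SA}=0$ under this convention. In particular, an entrywise limit for $B$ does not by itself imply equality of losses.

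## B Proofs

Write $\langle M\rangle=\frac1n\operatorname{tr}M$ and $\|M\|_p=(\mathbb E\langle|M|^p\rangle)^{1/p}$. These norms satisfy Hölder's inequality. The operator norm is $\|M\|$, and $\bar M$ is the entrywise conjugate. For $z=x+iy\in\mathbb C^+$ let $G=(\tilde A-z)^{-1}$, so that $\bar G=G^*$. Let $\mathsf P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel. Set
$$\nu_i=\tilde u_i^\top\mathcal E\tilde u_i=\tilde\lambda_i-B_{ii},\qquad \rho_n=\frac1n\sum_i\delta_{\tilde\lambda_i},\qquad\tau_n=\frac1n\sum_i\nu_i\delta_{\tilde\lambda_i}.$$
The Stieltjes transforms of $\rho_n$ and $\tau_n$ are $\langle G\rangle$ and $\langle G\mathcal E\rangle$.

The random signs make $h^\star$ diagonal. Every diagonal score satisfies
$$\ell(h)=\ell_0+\mathbb E\sum_i(h_i-B_{ii})^2,\qquad \ell_0:=\mathbb E\|\mathcal E\|_F^2-\mathbb E\sum_i\nu_i^2 .\tag{7}$$
In particular $\ell_0\le\ell^\star_{\rm SA}\le\ell^\star_{\rm GCA}$.

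If $m$ is the Stieltjes transform of a probability measure, Cauchy's theorem gives $\int m(x+iy)^3dx=0$. Writing $m(x+iy)=-U+i\pi r$ and taking imaginary parts gives the classical identity
$$\int U^2r=\frac{\pi^2}{3}\int r^3.\tag{8}$$
It extends to $y=0$ for densities in $L^3$, because the Hilbert transform is bounded on $L^3$.

### B.1 The Overlaps Follow a Function of the Eigenvalue

Under Assumption 1, counting closed walks gives $\mathbb E[\langle X^4\rangle\mid A]\le2C^2+C\delta_n^2$. For a symmetric matrix with independent centered Gaussian entries and bounded row sums of variances, every $\|\cdot\|_p$ is bounded, by the noncommutative Khintchine inequality.

**Lemma 1.** *Fix $z\in\mathbb C^+$.*

*(i) Suppose $(A,\mathcal E)$ is a function of $n$ independent variables, of which the $a$-th affects only row and column $a$. Then $\langle G\rangle$ and $\langle G\mathcal E\rangle$ have variance at most $C_y(1+\mathbb E\|\mathcal E\|^2)/n$.*

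*(ii) Suppose $\|X\|_4=O(1)$ and $\|R\|_2\to0$. Then $\mathbb E\|X+R\|^2=o(n)$. Replacing the noise $X+R$ by $X$ changes $G$ and $G\mathcal E$ by $o(1)$ in $\|\cdot\|_2$.*

*Proof.* (i) Resampling one variable changes $G$ by a matrix of rank at most $2$ and norm at most $2/y$. It changes $G\mathcal E$ by a matrix of rank at most $4$ and norm at most $(\|\mathcal E\|+\|\mathcal E'\|)/y$. Apply the Efron–Stein inequality.

(ii) We have $\mathbb E\|X\|^2\le\sqrt n\|X\|_4^2$ and $\mathbb E\|R\|^2\le n\|R\|_2^2$. The difference $D$ of the two resolvents satisfies $\|D\|_2\le\|R\|_2/y^2$ and $\|D\|\le2/y$, so $\|D\|_4\to0$. The change in $G\mathcal E$ is at most $\|R\|_2/y+\|D\|_4\|X\|_4$. ∎

**Lemma 2 (Two-resolvent bound).** *Under Assumption 1, fix $z\in\mathbb C^+$. Suppose $\langle G\rangle\to m$ and $\langle G\mathcal E\rangle\to\kappa$ in $L^2$, with $m,\kappa$ deterministic.*

*(i) If $\operatorname{Im}m>0$, then, with $C_1$ depending only on $c$ and $C$,*
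$$\limsup_n\ y\,\mathbb E\langle G\mathcal E\bar G\mathcal E\rangle\le\Big(\frac{|\operatorname{Im}\kappa|}{\sqrt{\operatorname{Im}m}}+\sqrt y\Big)^2+C_1\sqrt y .$$

*(ii) For homogeneous noise, $m=\lim_n\mathbb E\langle(A-z-tm)^{-1}\rangle$ and $\kappa=-tm^2$.*

*Proof.* By Lemma 1(ii) we may take $\mathcal E=X$.

**Reduction to Gaussian noise.** We use the standard interpolation method (Lytova and Pastur, 2009). Condition on $A$. Let $\Phi(X)$ be one of $\langle G\rangle$, $\langle GX\rangle$ and $\langle GX\bar GX\rangle$. Put
$$E_{ab}=e_ae_b^\top+e_be_a^\top,\qquad w_{ab}(X)=1+\|XGe_a\|^2+\|XGe_b\|^2 .$$
Differentiation in the direction $E_{ab}$ replaces a factor $G$ by $-GE_{ab}G$, does the same for $\bar G$, or replaces $X$ by $E_{ab}$. So $n\,\partial_{ab}^3\Phi$ is a sum of boundedly many products of three matrix entries with indices in $\{a,b\}$. Each matrix is a word that begins and ends with a resolvent, and the three words together contain at most two factors $X$. Therefore $|\partial_{ab}^3\Phi|\le C_yw_{ab}/n$. The resolvent identity also gives $w_{ab}(X+sE_{ab})\le C_yw_{ab}(X)$ for $|s|\le1$.

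Let $X^g$ be an independent Gaussian matrix with the same variances, and let $X_\theta=\sqrt\theta X+\sqrt{1-\theta}X^g$. Taylor's formula gives
$$|\mathbb EX_{ab}f(X_{ab})-s_{ab}\mathbb Ef'(X_{ab})|\le\tfrac32\delta_ns_{ab}\sup_{|s|\le\delta_n}|f''(s)|.$$
For Gaussian entries the left side is zero. The second-derivative terms therefore cancel, and
$$\Big|\frac{d}{d\theta}\mathbb E\Phi(X_\theta)\Big|\le\frac{C_y\delta_n}{n}\sum_{a<b}s_{ab}\,\mathbb Ew_{ab}(X_\theta)\le C_y'\delta_n\big(1+\mathbb E\langle X_\theta^2\rangle\big)=O(\delta_n),$$
uniformly in $A$.

By Lemma 1, the conditional variances of $\langle G\rangle$ and $\langle GX\rangle$ tend to zero uniformly in both models. The hypotheses and conclusions thus transfer between $X$ and $X^g$. By Lemma 1(ii), we may also add independent $N(0,2c/n)$ diagonal entries. Since $s_{ab}\ge c/n$, we can now assume
$$X=X'+W,$$
where $X'$ is Gaussian given $A$, and $W$ is GOE of level $c$ and independent of $(A,X')$.

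**Integration by parts.** Define
$$\omega=z+cm,\quad M=(A+X'-\omega)^{-1},\quad N=M(X'-cm),\quad Z=GX-I=G(z-A).$$
Note that $M(z-A)=N-I$. The resolvent identity gives
$$G=M-M(W+cm)G,\qquad GX=N-M(W+cm)Z.\tag{9}$$
The derivatives with respect to $W$ in a direction $E$ are $\partial_EG=-GEG$ and $\partial_EZ=-GEZ$. If $\partial_EF=\sum_jP_jEQ_j$, Gaussian integration by parts reads
$$\mathbb E\langle WF\rangle=c\sum_j\mathbb E\Big[\langle P_j\rangle\langle Q_j\rangle+\frac1n\langle P_j^\top Q_j\rangle\Big].\tag{10}$$
The matrices $G,M,N,Z,X$ have all $\|\cdot\|_p$ norms bounded. The last term in (10) is therefore $O(1/n)$ in each use below.

Let $P$ be a function of $(A,X')$ with all $\|\cdot\|_p$ norms bounded. Apply (10) to $F=GPM$ and to $F=ZPM$, and use (9) and $\langle G\rangle\to m$. This gives
$$\mathbb E\langle GP\rangle=\mathbb E\langle MP\rangle+o(1),\qquad\mathbb E\langle GXP\rangle=\mathbb E\langle NP\rangle+o(1).\tag{11}$$
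Taking $P=I$ yields $\mathbb E\langle M\rangle\to m$ and $\mathbb E\langle MX'\rangle\to\kappa+cm^2$. For homogeneous noise we may take $c=t$ and $X'=0$, which proves (ii).

Next take $F=Z\bar GXM$, for which $\partial_EF=-GEF-Z\bar GE\bar ZM$. Equations (9)–(11) give
$$\mathbb E\langle GX\bar GX\rangle=\mathbb E\langle N\bar N\rangle+c\,\mathbb E\big[\langle Z\bar G\rangle\langle\bar ZM\rangle\big]+o(1).\tag{12}$$
Since $\bar GG=\operatorname{Im}G/y$,
$$\langle Z\bar G\rangle\to\frac{\operatorname{Im}\kappa-y\bar m}{y}\quad\text{in }L^2 .$$
Since $M\bar M=\operatorname{Im}M/\operatorname{Im}\omega$, equation (11) gives
$$\mathbb E\langle\bar ZM\rangle\to\frac{\operatorname{Im}(\kappa+cm^2)-c\bar m\operatorname{Im}m}{\operatorname{Im}\omega}-m=\frac{\operatorname{Im}\kappa-ym}{y+c\operatorname{Im}m}.$$
Substituting into (12),
$$y\,\mathbb E\langle GX\bar GX\rangle=y\,\mathbb E\langle N\bar N\rangle+\frac{c\,|\operatorname{Im}\kappa-ym|^2}{y+c\operatorname{Im}m}+o(1).\tag{13}$$

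**Bounding the two terms.** We have $\|M\|_2^2\to\operatorname{Im}m/\operatorname{Im}\omega\le1/c$, and hence $|m|^2\le1/c$. By the triangle inequality, the fraction in (13) is at most the square in (i). Finally, $\|M\|\le1/y$ gives
$$\|N\|_2\le\|M\|_{8/3}\|X'-cm\|_8\le y^{-1/4}\|M\|_2^{3/4}\|X'-cm\|_8 .$$
Thus $\limsup_n y\,|\mathbb E\langle N\bar N\rangle|\le C_1\sqrt y$. ∎

**Proposition 1.** *Under Assumption 1, suppose that $\langle G\rangle\to m(z)$ and $\langle G\mathcal E\rangle\to\kappa(z)$ in $L^2$ for every $z\in\mathbb C^+$, with deterministic limits. Suppose $m$ is the Stieltjes transform of a probability measure $\rho$. Then $\kappa$ is the Stieltjes transform of $\xi\rho$ for some $\xi\in L^2(\rho)$, and for every bounded continuous $f$,*
$$\frac1n\mathbb E\sum_i\big(\nu_i-f(\tilde\lambda_i)\big)^2\to\int(\xi-f)^2d\rho .$$

*Proof.* Let $V_n=\frac1n\mathbb E\sum_i\nu_i^2\le\|\mathcal E\|_2^2$. We have $\mathbb E\rho_n\to\rho$ weakly, and by Cauchy–Schwarz,
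$$\mathbb E\int|f|\,d|\tau_n|\le V_n^{1/2}\Big(\mathbb E\int f^2d\rho_n\Big)^{1/2}.\tag{14}$$
So the measures $\mathbb E\tau_n$ are bounded and tight, and they converge to a measure with transform $\kappa$. By (14), this limit is $\xi\rho$ with $\int\xi^2d\rho\le\liminf V_n$. After expanding the square in the statement, it remains to prove $\limsup V_n\le\int\xi^2d\rho$.

A residue computation gives
$$\frac y\pi\int_{\mathbb R}\langle G\mathcal E\bar G\mathcal E\rangle\,dx=\frac1n\sum_{i,j}\frac{4y^2\,(\tilde u_i^\top\mathcal E\tilde u_j)^2}{(\tilde\lambda_i-\tilde\lambda_j)^2+4y^2}\ge\frac1n\sum_i\nu_i^2 .$$
Take expectations and split the integral at $|x|=L$.

On $[-L,L]$ the expected integrand is bounded uniformly in $n$. Also, by Cauchy–Schwarz,
$$\frac{(\operatorname{Im}\kappa)^2}{\pi\operatorname{Im}m}=\frac{(\mathsf P_y*(\xi\rho))^2}{\mathsf P_y*\rho}\le\mathsf P_y*(\xi^2\rho).$$
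Lemma 2, Fatou's lemma and Minkowski's inequality therefore bound the upper limit of this part by
$$\big(\|\xi\|_{L^2(\rho)}+\sqrt{Ly}\big)^2+C_1L\sqrt y .$$

For $|x|>L$, use $y|\langle G\mathcal E\bar G\mathcal E\rangle|\le\langle\mathcal E^2\operatorname{Im}G\rangle$. Let $\chi=\mathsf P_y*\mathbf 1_{\{|x|>L\}}$, which takes values in $[0,1]$. This part is at most
$$\mathbb E\langle\mathcal E^2\chi(\tilde A)\rangle\le2\|R\|_2^2+2\|X\|_4^2\Big(\mathbb E\int\chi\,d\rho_n\Big)^{1/2}.$$
Let $n\to\infty$, then set $L=y^{-1/4}$ and let $y\downarrow0$. Since $\chi\to0$ pointwise, the claim follows. ∎

### B.2 Proof of Theorem 1

By Skorokhod's theorem, we may place $\mu$ and all the $A_n$ on one space with $\mu_n\to\mu$ almost surely. Draw each noise from its conditional law given $A_n$. Let $\mathbb E_0$ denote expectation given the sequence $(A_n)$. It suffices to argue along a further subsequence of any given subsequence, so we may assume $\mathbb E_0\langle R^2\rangle\to0$ almost surely.

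Work under $\mathbb E_0$. By Lemma 1, $\langle G\rangle$ and $\langle G\mathcal E\rangle$ are within $o(1)$ of their bounded means in $L^2$. By Lemma 2(ii) and uniqueness in (2), the only limit point of these means is $(m_\mu,-tm_\mu^2)$. In particular, $\rho_n\to\rho_\mu$ weakly in probability. By Stieltjes inversion, the function $\xi$ of Proposition 1 can be taken to be
$$\xi_\mu=2t\,u_\mu ,$$
which is continuous and bounded by $2\sqrt t$.

Apply Proposition 1 with $f=\xi_\mu$. The resulting conditional expectations are bounded by a constant times $1+\mathbb E_0\langle R^2\rangle$, so they are uniformly integrable. Hence
$$\frac1n\mathbb E\sum_i\big(B_{ii}-\eta_\mu(\tilde\lambda_i)\big)^2=\frac1n\mathbb E\sum_i\big(\nu_i-\xi_\mu(\tilde\lambda_i)\big)^2\to0.\tag{15}$$

**(a)** By (7), (15) and (8),
$$\frac{\ell_0}{n}\to t-\mathbb E\int\xi_\mu^2\rho_\mu=t-\frac{4\pi^2t^2}{3}\mathbb E\int\rho_\mu^3 .$$
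The scores (5) equal $\tilde\lambda_i+2t\operatorname{Re}\langle G(\tilde\lambda_i+iy)\rangle$. For fixed $y$, the functions $\lambda\mapsto(\lambda-x-iy)^{-1}$ are uniformly bounded and uniformly Lipschitz. So $\sup_x|\langle G(x+iy)\rangle-m_\mu(x+iy)|\to0$ in probability. With (15), this gives
$$\frac{\ell(h^y)-\ell_0}{n}\to4t^2\,\mathbb E\int\big(\operatorname{Re}m_\mu(x+iy)-\operatorname{Re}m_\mu(x)\big)^2\rho_\mu(x)\,dx .$$
The right side tends to $0$ as $y\downarrow0$, by bounded convergence. Therefore $\ell^\star_{\rm SA}=\ell_0+o(n)$, and (a) follows.

**(b)** For a filter $\eta$ put $f(x)=x-\eta(x)$. By (7), (15) and the triangle inequality,
$$\Big(\frac{\ell(\eta)-\ell_0}{n}\Big)^{1/2}=\Big(\mathbb E\int(f-\xi_\mu)^2d\rho_n\Big)^{1/2}+o(1),\tag{16}$$
uniformly in $\eta$. For bounded continuous $f$, the expectation on the right converges to
$$\mathbb E\int(f-\xi_\mu)^2\rho_\mu=\Gamma(t)+\int(f-f^*)^2\,\mathbb E\rho_\mu,\qquad f^*=\frac{\mathbb E[\xi_\mu\rho_\mu]}{\mathbb E\rho_\mu}.\tag{17}$$
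The equality is the weighted variance decomposition at each $x$, and it holds for every measurable $f$. Approximating $f^*$ in $L^2(\mathbb E\rho_\mu)$ by smooth compactly supported functions gives the upper bound.

For the lower bound, clip $f_n$ to $[-2\sqrt t,2\sqrt t]$. This can only decrease the integral in (16). By Arzelà–Ascoli, every subsequence has a further subsequence along which the clipped functions converge locally uniformly to a bounded continuous $f$. By tightness, the expectation in (16) then converges to (17), which is at least $\Gamma(t)$.

**(c)** We use the following lemma, proved in Section B.2.1.

**Lemma 3.** *Let the $A_n$ be deterministic with $\mu_n\to\mu$, and let $\mathcal E$ be GOE of level $t$. Then the density $p_n$ of $\mathbb E\rho_n$ converges to $\rho_\mu$ in $L^1(\mathbb R)$.*

Apply it under $\mathbb E_0$. For any clipped measurable $f_n$,
$$\Big|\mathbb E\int(f_n-\xi_\mu)^2(p_n-\rho_\mu)\Big|\le16t\,\mathbb E\int|p_n-\rho_\mu|\to0 .$$
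So (16) and (17) give the lower bound uniformly over all filters.

**(d)** Let $Q_n$ be the quantile function of $\rho_n$. Then $Q_n\to Q_\mu$ in measure with respect to $\mathbb P\otimes ds$. Moreover,
$$\mathbb E\int Q_n^2=\mathbb E\langle\tilde A^2\rangle\to t+\mathbb E\int a^2d\mu=\mathbb E\int Q_\mu^2 .$$
The convergence therefore holds in $L^2(\mathbb P\otimes ds)$. Since $\xi_\mu$ is bounded and continuous, $\eta_\mu\circ Q_n\to\eta_\mu\circ Q_\mu$ in $L^2$ as well. By (7), (15) and $\ell^\star_{\rm SA}=\ell_0+o(n)$, the step function $s\mapsto h^\star_{\lceil ns\rceil}$ has the same limit. Its integrated variance is $\mathrm{SD}/n$. ∎

#### B.2.1 Proof of Lemma 3

We first rule out oscillations of $p_n$ on scales much larger than $1/n$, and then on the scale $1/n$.

Write $\phi[a,b]=(\phi(a)-\phi(b))/(a-b)$, with $\phi[a,a]=\phi'(a)$. Suppose $\tilde A\mapsto\sum_iF_i(\tilde\Lambda)\tilde u_i\tilde u_i^\top$ is smooth with bounded derivative. Computing its divergence, Stein's identity becomes
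$$\mathbb E\sum_i\nu_iF_i=\frac tn\,\mathbb E\Big[\sum_{i\ne j}\frac{F_i-F_j}{\tilde\lambda_i-\tilde\lambda_j}+2\sum_i\partial_iF_i\Big].\tag{18}$$

**Step 1: if $y_n\to0$ and $ny_n\to\infty$, then $\mathsf P_{y_n}*p_n\to\rho_\mu$ in $L^1$.**

Let $m_n=\langle G\rangle$ and write $m_n(x+iy)=-U+i\pi r$, so that $r=\mathsf P_y*\rho_n$. Take
$$F_i=-\operatorname{Re}m_n(\tilde\lambda_i+2iy)=\frac1n\sum_l\phi(\tilde\lambda_i-\tilde\lambda_l),\qquad\phi(a)=\operatorname{Re}\frac1{a-2iy}.$$
The corresponding matrix field is a normalized partial trace of $\phi(\tilde A\otimes I-I\otimes\tilde A)$, so (18) applies.

Since $\phi[a,b]=-\operatorname{Re}\,((a-2iy)(b-2iy))^{-1}$, the bracket in (18) equals
$$-n\sum_l\operatorname{Re}\big(m_n(\tilde\lambda_l+2iy)^2\big)+\frac1n\sum_{i,l}\phi'(\tilde\lambda_i-\tilde\lambda_l)-\frac1{2y^2}.$$
The middle term is nonnegative, because $\phi'(a)=\int_0^\infty se^{-2ys}\cos(sa)\,ds$ is positive definite. By the Poisson formula and (8), the first term is
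$$n^2\int(\pi^2r^2-U^2)\,r=\frac{2\pi^2}{3}n^2\int r^3 .$$
The Poisson formula and Jensen's inequality also give $\frac1n\sum_iF_i^2\le\int U^2r=\frac{\pi^2}3\int r^3$. Using $\nu_i^2\ge4t\nu_iF_i-4t^2F_i^2$, we obtain
$$\frac1n\mathbb E\sum_i\nu_i^2\ge\frac{4\pi^2t^2}{3}\,\mathbb E\int r^3-\frac{2t^2}{n^2y^2}.$$
By Proposition 1 with $\xi=\xi_\mu$, and by (8), the left side tends to $\frac{4\pi^2t^2}3\int\rho_\mu^3$. Jensen's inequality now yields
$$\limsup_n\|\mathsf P_{y_n}*p_n\|_{L^3}\le\|\rho_\mu\|_{L^3}.$$
These functions converge weakly to $\rho_\mu$, so they converge in $L^3$ by uniform convexity. They are probability densities, so Scheffé's lemma gives convergence in $L^1$.

**Step 2: for fixed $s\in\mathbb R$, $\int|p_n(x)-p_n(x-s/n)|\,dx\to0$.**

We use an entropy argument of Mermin–Wagner type. Points have zero capacity in $H^{1/2}(\mathbb R)$. So for each $\epsilon>0$ there is $\psi\in C_c^\infty(\mathbb R)$, equal to $1$ on a neighborhood of some closed interval $I$ with $0<|I|\le1$, such that
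$$\int\psi^2+\iint\psi[a,b]^2\,da\,db\le\epsilon .$$
The same holds for all translates of the pair $(\psi,I)$.

For large $n$, the map $T(H)=H+\frac sn\psi(H)$ is a diffeomorphism of the symmetric matrices. Its Jacobian at $\tilde A$ is $\prod_{i\le j}(1+a_{ij})$, where $a_{ij}=\frac sn\psi[\tilde\lambda_i,\tilde\lambda_j]$. The density of $\tilde A$ is proportional to $\exp(-n\|H-A\|_F^2/4t)$. The relative entropy of the law of $T(\tilde A)$ with respect to that of $\tilde A$ is therefore
$$\mathbb E\Big[\frac s{2t}\operatorname{tr}\mathcal E\psi(\tilde A)+\frac{s^2}{4t}\langle\psi(\tilde A)^2\rangle-\sum_{i\le j}\log(1+a_{ij})\Big].$$
By (18), the first term has expectation $\mathbb E\sum_{i\le j}a_{ij}$. Since $a-\log(1+a)\le a^2$ for $|a|\le\frac12$, the entropy is at most
$$s^2\,\mathbb E\Big[\frac1{4t}\int\psi^2d\rho_n+\iint\psi[a,b]^2d\rho_n\,d\rho_n\Big]\le C_ts^2\epsilon+o(1).$$
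Here we used $\rho_\mu\le1/(\pi\sqrt t)$.

Let $f$ be measurable with $|f|\le\mathbf 1_I$. For large $n$, we have $f(T(\tilde A))=f(\tilde A+s/n)$. Both $|\langle f(\tilde A)\rangle|$ and $|\langle f(T(\tilde A))\rangle|$ are always at most $1$. They are at most $|I|/\sqrt t$ on an event that does not depend on $f$ and has probability tending to one. Clip the statistic at that level and apply Pinsker's inequality. Taking the supremum over $f$ gives
$$\int_I|p_n(x)-p_n(x-s/n)|\,dx\le C_t'|I||s|\sqrt\epsilon+o(1).$$
Cover $[-L,L]$ by finitely many translates of $I$ of total length at most $2L+1$. Let $n\to\infty$, then $\epsilon\to0$, then $L\to\infty$. Tightness completes Step 2.

**Conclusion.** By Step 2 and dominated convergence, $\|p_n-\mathsf P_{s/n}*p_n\|_{L^1}\to0$ for each fixed $s>0$. The same then holds for some $s_n\to\infty$ with $s_n=o(n)$. Apply Step 1 with $y_n=s_n/n$. ∎

### B.3 Proof of Theorem 2

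**Analyticity.** Let $\Omega_\mu=\{(x,t):\rho_{\mu,t}(x)>0\}$, and let $g_\mu$ be the Stieltjes transform of $\mu$. At a point of $\Omega_\mu$, the number $\omega=x+tm_{\mu,t}(x)$ lies in $\mathbb C^+$ and satisfies $\omega-tg_\mu(\omega)=x$. Taking imaginary parts gives $t\int|a-\omega|^{-2}d\mu=1$. Hence
$$\operatorname{Re}\big(1-tg_\mu'(\omega)\big)=2t(\operatorname{Im}\omega)^2\int\frac{d\mu(a)}{|a-\omega|^4}>0 .$$
By the implicit function theorem and uniqueness in (2), $m_{\mu,t}(z)$ extends holomorphically in $(z,t)$ near this point. In particular, $\Omega_\mu$ is open.

Differentiating (2) gives the complex Burgers equation $\partial_tm=m\,\partial_xm$, familiar from Voiculescu's work. With $m=-u+iw$, it reads
$$\partial_tu+u\,\partial_xu=\tfrac12\partial_x(w^2),\qquad\partial_t(w^2)+u\,\partial_x(w^2)=-2w^2\,\partial_xu.\tag{19}$$

**Lemma 4 (Rigidity).** *Let $I\times T\subset\Omega_\mu\cap\Omega_{\mu'}$ be a compact rectangle with nonempty interior. If $u_\mu=u_{\mu'}$ on $I\times\{t\}$ for infinitely many $t\in T$, then $\mu=\mu'$.*

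*Proof.* By analyticity in $t$, we have $u_\mu=u_{\mu'}=:u$ on all of $I\times T$. The first equation in (19) shows that $w_\mu^2-w_{\mu'}^2=\gamma(t)$ does not depend on $x$. The second then gives
$$\gamma'(t)=-2\gamma(t)\,\partial_xu .$$

Fix $t$ in the interior of $T$, and suppose $\gamma(t)\ne0$. Then $u(x)=\alpha x+\beta$ on $I$, for constants $\alpha$ and $\beta$. Since $m+u=iw$ for both measures,
$$(m_{\mu'}-m_\mu)(m_{\mu'}+m_\mu+2\alpha z+2\beta)=\gamma(t)$$
for $z\in I$. By the identity theorem this holds on all of $\mathbb C^+$.

Let $z=iy$ with $y\to\infty$. Both transforms belong to probability measures, so $zm_\mu\to-1$ and $zm_{\mu'}\to-1$. The left side therefore tends to $0$, a contradiction.

So $\gamma(t)=0$. Then $m_\mu=m_{\mu'}$ on $I$, and hence on $\mathbb C^+$. By (2), $g_\mu=g_{\mu'}$ on the open set $\{z+tm_\mu(z):z\in\mathbb C^+\}$. Thus $\mu=\mu'$. ∎

**The exceptional set.** Let $Q=I\times T$ be a nondegenerate compact rectangle with rational corners. For $t\in T$, define the event
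$$E_{Q,t}=\{\mu\ne\mu',\ \ Q\subset\Omega_\mu\cap\Omega_{\mu'},\ \ u_\mu=u_{\mu'}\text{ on }I\times\{t\}\}.$$
For fixed $Q$, Lemma 4 says that each outcome lies in only finitely many of these events. If infinitely many of them had probability above some $\epsilon>0$, Fatou's lemma would give an outcome lying in infinitely many. So $\mathbb P(E_{Q,t})>0$ for only countably many $t$. Let $\mathcal N$ be the union of these sets of $t$ over all $Q$.

**(a)** By (4), Fubini's theorem and continuity, $\Gamma(t)=0$ exactly when
$$\rho_\mu\rho_{\mu'}(u_\mu-u_{\mu'})^2\equiv0\quad\text{almost surely}.$$
This gives the implication from right to left.

Conversely, let $\Gamma(t)=0$. Suppose $\mu\ne\mu'$ and both densities are positive at some $x$. By openness, some rational rectangle $Q$ containing $(x,t)$ lies in $\Omega_\mu\cap\Omega_{\mu'}$. Then $E_{Q,t}$ occurs, up to a null set. For $t\notin\mathcal N$, the union of these events has probability zero.

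**(b)** If $\rho_\mu\rho_{\mu'}\equiv0$, then the probability density $(\rho_\mu+\rho_{\mu'})/2$ is bounded by $1/(2\pi\sqrt t)$. A density bounded by $b$ has second moment at least $1/(12b^2)$. Therefore
$$t+\frac12\int a^2d(\mu+\mu')\ge\frac{\pi^2t}{3}>3t .\tag{20}$$
This is impossible when both second moments are at most $2t$. So the condition in (a) reduces to $\mu=\mu'$ almost surely, which means that $\mu$ is deterministic.

**(c)** One direction follows from (a). For the other, suppose $\mu$ is not deterministic. By Assumption 2 and Fatou's lemma, $\int a^2d\mu<\infty$ almost surely. For all large $t$, the event that $\mu\ne\mu'$ and both second moments are at most $2t$ then has positive probability. By (20), the densities overlap on this event. So $\Gamma(t)>0$ for all large $t\notin\mathcal N$. ∎

### B.4 Proof of Theorem 3

**The noise satisfies Assumption 1.** For Wigner noise this was noted in Section 2. For edge noise, (1) and (6) show that, given $A$, the entries of $\mathcal E$ are independent, centered and bounded by $1/(c_0\sqrt d)$. They also satisfy
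$$\frac{c_0^2}{n}\le\operatorname{Var}(\mathcal E_{ab}\mid A)\le\frac1{c_0^3n}+\frac{A^0_{ab}}{c_0^2d}.$$
Call a vertex *heavy* if its degree exceeds $2Kd$. On an edge with a heavy endpoint, let $X_{ab}$ be $\mathcal E_{ab}$ scaled down to variance $c_0^2/n$. Elsewhere let $X_{ab}=\mathcal E_{ab}$. Then $X$ has the required properties.

Given $\zeta_a$, the degree $D_a$ is binomial, with mean and variance at most $Kd$. When $a$ is heavy,
$$D_a\le\frac{2\,(D_a-\mathbb E[D_a\mid\zeta_a])^2}{Kd}.$$
Hence $\mathbb E[D_a\mathbf 1_{\{a\text{ heavy}\}}]\le2$. It follows that $R=\mathcal E-X$ satisfies $\mathbb E\|R\|_F^2=O(n/d)=o(n)$.

**One filter suffices.** Group $\zeta_a$ with the independent variables that generate the edges and the noise on the pairs $(a,b)$ with $b\ge a$. This group affects only row and column $a$. By Lemma 1, the unconditional variances of $\langle G\rangle$ and $\langle G\mathcal E\rangle$ tend to zero.

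Suppose the theorem fails for some $\epsilon$. Then there are $n_j\to\infty$ such that no $j$-Lipschitz filter works at size $n_j$. We have $\mathbb E\langle\tilde A^2\rangle=O(1)$, so by (14) we may assume that $\mathbb E\rho_n$ and $\mathbb E\tau_n$ converge weakly along $n_j$.

Proposition 1 then applies. Choose a smooth compactly supported $f$ with $\int(\xi-f)^2d\rho<\epsilon$. By (7), the fixed Lipschitz filter $\eta(x)=x-f(x)$ works for all large $j$. This is a contradiction. ∎

### B.5 Proof of Theorem 4

By scaling, take $t=1$, and let $\sigma$ be the standard semicircle law. We argue for an arbitrary deterministic sequence $A_n$. The estimates are then uniform in $A$ and can be averaged over its law.

We use three standard facts.

1. In both cases, $\|\mathcal E\|\to2$ in probability (Füredi and Komlós, 1981; Bai and Yin, 1988).
2. In both cases, $v_n^\top f(\mathcal E)v_n\to\int f\,d\sigma$ in probability, for deterministic unit vectors $v_n$ and bounded continuous $f$ (Bai and Pan, 2012; Knowles and Yin, 2013).
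3. Let $F$ be convex and $1$-Lipschitz in the Frobenius norm. For a symmetric matrix with independent entries bounded by $\delta$, we have $\mathbb P(|F-\operatorname{med}F|>r)\le4e^{-c'r^2/\delta^2}$, with $c'>0$ universal. The same bound holds for GOE with $\delta=n^{-1/2}$ (Talagrand's inequality and Gaussian concentration; see Ledoux, 2001).

Fix $\epsilon\in(0,\frac12)$. Steps 1 and 2 take place on the event $\|\mathcal E\|\le2+\epsilon$.

**Step 1: uniform isotropy.** Let $\mathcal V$ be the range of $A$. We claim that
$$\sup_{v,w\in\mathcal V,\ \|v\|,\|w\|\le1}\Big|v^\top f(\mathcal E)w-v^\top w\int f\,d\sigma\Big|\to0\tag{21}$$
in probability, uniformly for $f$ in any compact subset of $C[-2-\epsilon,2+\epsilon]$.

First take $f(x)=(\lambda-x)^{-1}$ with $\lambda\ge4$. It suffices to control the quadratic form on a $\frac14$-net of the unit sphere of $\mathcal V$, and such a net exists with at most $9^k$ points. For fixed $k$, Fact 2 is enough. In case (i), consider
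$$F_v(\mathcal E)=\max_{\|w\|\le1}\{2v^\top w-w^\top(\lambda-\mathcal E)w\}.$$
This function is convex and $1$-Lipschitz, and it equals $v^\top f(\mathcal E)v$ when $\|\mathcal E\|\le3$. By Facts 1 and 2, its median converges to $\int f\,d\sigma$ uniformly in $v$. Fact 3 and a union bound give the claim, since $k=o(n)$.

The functions $(\lambda-x)^{-1}$ with $\lambda\ge4$ span a dense subspace of $C[-2-\epsilon,2+\epsilon]$. So (21) follows by approximation.

**Step 2: the entries of $B$.** Suppose $|\tilde\lambda_i|\le2+2\epsilon$. Put
$$v=A\tilde u_i=(\tilde\lambda_i-\mathcal E)\tilde u_i\in\mathcal V,\qquad f(x)=\frac1{(\tilde\lambda_i-x)^2+\epsilon^2}.$$
Then $v^\top f(\mathcal E)v\le1$. Within distance $3\epsilon$ of $\tilde\lambda_i$, the law $\sigma$ has mass at least a constant times $\epsilon^{3/2}$. So $\int f\,d\sigma$ is at least a constant times $\epsilon^{-1/2}$. By (21), with probability tending to one,
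$$\max_j|B_{ij}|\le\|A\tilde u_i\|\le C_2\epsilon^{1/4}\quad\text{for all such }i.\tag{22}$$
For these indices, $|\eta_{\rm out}(\tilde\lambda_i)|=O(\sqrt\epsilon)$.

Now suppose $|\tilde\lambda_i|,|\tilde\lambda_j|\ge2+2\epsilon$. The vector $v_i=(I-\mathcal E/\tilde\lambda_i)\tilde u_i$ lies in $\mathcal V$ and has norm at most $2$. The functions
$$f_{ij}(x)=(1-x/\tilde\lambda_i)^{-1}(1-x/\tilde\lambda_j)^{-1}$$
lie in a fixed compact family and are at least $\frac14$. By (21), uniformly in $i$ and $j$,
$$\delta_{ij}=v_i^\top v_j\int f_{ij}\,d\sigma+o(1),\qquad\tilde u_i^\top\mathcal E\tilde u_j=v_i^\top v_j\int xf_{ij}\,d\sigma+o(1).$$
Eliminating $v_i^\top v_j$ gives
$$B_{ij}=\delta_{ij}\,\frac{\int(\tilde\lambda_i-x)^{-1}d\sigma}{\int(\tilde\lambda_i-x)^{-2}d\sigma}+o(1)=\delta_{ij}\,\eta_{\rm out}(\tilde\lambda_i)+o(1).$$
The last equality uses $\int(\lambda-x)^{-1}d\sigma=(\lambda-\eta_{\rm out}(\lambda))/2$ for $|\lambda|>2$, and its derivative. Since $\epsilon$ is arbitrary, the first claim follows.

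**Step 3: the loss.** Let $\eta_\epsilon$ vanish for $|x|\le2+\epsilon$, equal $\eta_{\rm out}$ for $|x|\ge2+2\epsilon$, and be linear in between. Put
$$\Sigma=\sum_i\big(B_{ii}-\eta_\epsilon(\tilde\lambda_i)\big)^2 .$$
By (7), $\ell^\star_{\rm GCA}-\ell^\star_{\rm SA}\le\mathbb E\Sigma$.

On the event above, Weyl's inequalities show that at most $k$ eigenvalues exceed $2+\epsilon$ in modulus. By the first claim, each contributes $O(\epsilon)+o(1)$ to $\Sigma$. Let $\Pi$ project onto the remaining eigenvectors. The matrix $\Pi A\Pi$ has rank at most $k$ and norm at most $6$, so its trace norm is at most $6k$. By (22), these eigenvectors contribute at most $6C_2k\epsilon^{1/4}$. Thus $\Sigma\le C_3k\epsilon^{1/4}$ with probability tending to one.

To control the complementary event, let $\mathcal E_0$ be $\mathcal E$ with its eigenvalues clipped at $\pm(2+\epsilon)$, and let $D=\|\mathcal E-\mathcal E_0\|_F$. The matrix $A-\eta_\epsilon(A+\mathcal E_0)$ has rank at most $2k$. Its norm is at most $\|\mathcal E_0\|+\sup_x|x-\eta_\epsilon(x)|\le6$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, so we always have
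$$\Sigma\le\|A-\eta_\epsilon(\tilde A)\|_F^2\le144k+C_\epsilon D^2 .$$

It remains to show that $\mathbb ED^2\to0$. The variable $D$ is the distance from $\mathcal E$ to a convex set, and its median is $0$ for large $n$ by Fact 1. In case (i), Fact 3 gives $\mathbb ED^2=O(1/n)$.

In case (ii), truncate the entries at a level $\delta_n\to0$ and recenter them. If $\delta_n$ decreases slowly enough, the fourth-moment assumption makes the removed part $R$ satisfy $\mathbb E\|R\|_F^2\to0$. The truncated matrix still has norm tending to $2$, and Fact 3 applies to it. Hence $\mathbb ED^2\to0$ here too.

Therefore $\limsup_n\mathbb E\Sigma/k\le C_3\epsilon^{1/4}$. Letting $\epsilon\to0$ completes the proof. ∎
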